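# Slow convergence in large datasets: the worst case of Mahalanobis fixed point clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hennig and Christlieb compute a cluster by repeatedly replacing a data subset with all points whose squared Mahalanobis distance from it is at most $c$. They proved that this process stops if $c$ exceeds the dimension $p$ and no singular covariance matrix occurs. We study how long it can take. For fixed $p\ge4$ and $c>p$, the largest number of steps on $n$ points lies, for large $n$, between constant multiples of $n^{(p-1)(p-3)/2}$ and $n^{p(p+3)/2}$. For the usual $\chi^2$ cutoff at a fixed level $\alpha\le0.25$, it equals $(n/p^2)^{(1/2+o(1))p^2}$ as $p$ and $n/p^2$ tend to infinity. Thus the bound obtained by counting all subsets cut out by ellipsoids has the correct exponent to leading order. The lower bound stores a counter in the off-diagonal entries of the covariance matrix, one digit per entry. A variant shows that the iterates can look stationary for a comparable time and then move to a completely different cluster.

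*Key words:* Fixed point clusters, Mahalanobis distance, iteration complexity, lower bounds, stopping rules

## 1 Introduction

An iterative clustering method is useful for large datasets only if it needs few steps. Hennig and Christlieb (2002) turn a visually selected data subset into a reproducible cluster by such a method. They compute the mean and covariance matrix of the subset, collect all points that are not outliers with respect to these estimates, and repeat. The limit is called a fixed point cluster (FPC). Their convergence theorem guarantees finitely many steps, and they report that the algorithm is fast in practice. The R function `fixmahal`, which also covers the fuzzy version of Hennig (2005), allows $5n$ iterations by default for $n$ points.

One may hope that "finitely many" can be replaced by a moderate bound. The size of their astronomical example shows how far this is from the truth. It has 74159 points and 16 variables, six of which were used for clustering, and the main analysis has level $\alpha=0.05$. By Theorem 2 below, some dataset of this size needs more than $10^{15}$ steps in six dimensions at this level. In 16 dimensions, more than $10^{73}$ steps can be needed.

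We know of no published lower bound for this algorithm, but related methods are well studied. For $k$-means, an upper bound comes from counting Voronoi partitions (Inaba, Katoh and Imai, 1994). Superpolynomial and exponential runs were constructed by Arthur and Vassilvitskii (2006) and Vattani (2011), with a number of clusters that grows with $n$. The result closest to ours is due to Arthur and Vassilvitskii (2009), who proved a lower bound of $\Omega(n/p)^{p+1}$ steps for the iterative closest point algorithm, which fits a translation in $\mathbb R^p$. Long transients of symmetric threshold networks go back to Goles and Olivos (1981). We borrow from this literature the idea of a hierarchy of devices on different scales, each of which resets the next.

Here there is only one cluster, its points have equal weights, and its metric is estimated anew at each step. An exponent near $p^2/2$ calls for the use of almost every entry of the covariance matrix. The difficulty is that this matrix is inverted, so that the squares of the large entries can drown the information in the small ones. Our construction cancels these squares exactly. It has three parts:

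(1) We define a counter that is updated by linear threshold tests. At every moment its digits contribute to disjoint sets of coordinates, although they interact. See Section 3.

(2) The coordinates are assigned to entries of the covariance matrix along an Euler circuit, so that interacting entries share a row. See Section 4.1.

(3) Each test is performed by two groups of points near the boundary of the cluster, exactly one of which is inside. Exchanging the groups changes the covariances, and it changes the variances by just the amount needed for the cancellation. See Section 4.2.

The results are stated in Section 2. All proofs are in the appendix.

## 2 The length of fixed point runs

### 2.1 *Definition*

Let $x_1,\dots,x_n\in\mathbb R^p$ be a dataset, possibly with repeated points. For a subset $g$, let $n(g)$ be its size, $m(g)$ its mean and $\mathbf S(g)$ its covariance matrix with denominator $n(g)$. If $\mathbf S(g)$ is nonsingular, put
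$$D_g(x)=(x-m(g))'\,\mathbf S(g)^{-1}(x-m(g)).$$
Given a cutoff $c$ and a starting subset $g^0$, the fixed point algorithm is
$$g^{k+1}=\{i:\ D_{g^k}(x_i)\le c\}.\tag{1}$$
An FPC is a subset that (1) leaves unchanged. Nonsingular affine maps of the data do not affect the iterates. Hennig and Christlieb (2002, Theorem 2) show that for $c>p$ the algorithm reaches an FPC unless it meets a singular covariance matrix.

**Definition 1** *A run of (1) has length $t$ if $\mathbf S(g^0),\dots,\mathbf S(g^t)$ are nonsingular and $g^t$ is its first FPC. The largest length over all datasets of $n$ points in $\mathbb R^p$ and all starting subsets is denoted by $T(n,p,c)$.*

The usual cutoff is $c=\chi^2_{p;1-\alpha}$. It exceeds $p$ for $\alpha\le0.25$, as Hennig and Christlieb note, and it is at most $p/\alpha$ by Markov's inequality.

### 2.2 *Bounds*

**Theorem 2** *Let $p\ge4$, $c>p$ and $P=p(p+3)/2$. For every integer $d$ with $1\le d\le p/2-1$ and every $n\ge80cd$,*
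$$\left\lfloor\frac{n}{80\,cd}\right\rfloor^{(p-1)d}\ \le\ T(n,p,c)\ \le\ 2\sum_{i=0}^{P}\binom{n-1}{i}.$$

The upper bound is a standard count of the subsets defined by quadratic inequalities. It uses nothing about the dynamics except the absence of cycles. Nevertheless the lower bound nearly matches it.

**Corollary 3** *Let $p\ge4$ and $p<c\le\gamma p$, where $\gamma$ is a constant. Write $T=T(n,p,c)$.*

*(a) For fixed $p$ and $c$ and large $n$, $T$ lies between positive constant multiples of $n^{(p-1)(p-3)/2}$ and $n^{p(p+3)/2}$.*

*(b) If $p\to\infty$ and $n/p^2\to\infty$, then*
$$\log T=(1+o(1))\,\frac{p^2}{2}\log\frac{n}{p^2}.$$

*(c) For all $n\ge160c$, the ratio of $\log T$ to $p^2\log(1+n/p^2)$ lies between positive constants that depend only on $\gamma$. In particular, $T=2^{\Theta(n)}$ for $160c\le n\le p^2$.*

The figures in the introduction come from $(p,d)=(6,2)$ with $c\approx12.59$ and from $(p,d)=(16,7)$ with $c\approx26.30$. The lower bounds are $36^{10}$ and $5^{105}$.

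Long runs do not require a poor starting subset. They can be produced by adding points to a given dataset and restarting the algorithm from a cluster that has already been found.

**Theorem 4** *Let $p,c,d$ be as in Theorem 2, let $K\ge1$ be an integer, and let $\delta>0$. Let $\mathbf Y$ be a dataset in $\mathbb R^p$ with an FPC $g$ such that $\mathbf S(g)$ is nonsingular and no point $y$ of $\mathbf Y$ has $D_g(y)=c$. Then one can add at most $75cdK$ points so that the run started from $g$ has length at least $K^{(p-1)d}$.*

*The iterates $g^k$, $k\ge1$, all have the same size, have mean $m(g)$, and contain the same points of $\mathbf Y$ as $g$. All eigenvalues of $\mathbf S(g)^{-1}\mathbf S(g^k)$ lie within $\delta$ of 1.*

These iterates hardly move, which suggests stopping early. The next result shows that early stopping can change the answer completely.

**Theorem 5** *Fix $p\ge4$, $c>p$ and $\eta>0$. There is a constant $\gamma_0>0$ such that, for infinitely many $n$ and every $\delta>0$, some dataset of $n$ points has a run with the following properties for some $\tau\ge\gamma_0n^{(p-1)(p-3)/2}$.*

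*(a) Each of $g^0,\dots,g^\tau$ has at most $\eta n$ points, mean $0$, and covariance matrix within $\delta$ of $\mathbf I$ in spectral norm.*

*(b) The subset $g^{\tau+3}$ is an FPC and consists of all $n$ points.*

### 2.3 *Discussion*

Small steps are a necessary feature of long runs, unless the determinant collapses. This follows from a quantitative form of the convergence argument of Hennig and Christlieb.

**Proposition 6** *Let $c>p$ and consider a run of length $t$. Let $\Phi_k$ be the Gaussian distribution with mean $m(g^k)$ and covariance matrix $\mathbf S(g^k)$. Then the Kullback–Leibler divergences satisfy*
$$2\sum_{k<t}\mathrm{KL}(\Phi_{k+1}\,\|\,\Phi_k)\le\log\frac{\det\mathbf S(g^0)}{\det\mathbf S(g^t)}+(c-p)\log\frac{n(g^t)}{n(g^0)}.$$

Accordingly, our datasets are finely tuned, and the results refer to exact arithmetic. They do not contradict the good practical experience with the algorithm. They do not depend on ties, however. Every comparison in our runs is strict, so the lower bound of Theorem 2 holds on an open set of datasets. This set contains datasets of distinct rational points in general position.

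The iterates $g^1,g^2,\dots$ in Theorem 4 have a common size $N$, so each consists of the $N$ points closest to its predecessor in Mahalanobis distance. They are therefore also successive concentration steps of the FAST-MCD algorithm (Rousseeuw and Van Driessen, 1999) with subset size $N$.

## 3 A counter with disjoint contributions

### 3.1 *Definition*

Let $J,K\ge1$ and $L=3K$. A state is a vector $s=(s_1,\dots,s_J)\in\{0,\dots,L\}^J$. We use the conventions $s_0=0$ and $s_{J+1}=L$, and all congruences are modulo 3. Call $s$ *admissible* if
$$s_j\not\equiv0\quad\Longrightarrow\quad s_{j+1}=L\qquad(1\le j\le J).$$
For admissible $s$ define
$$F(s)_j=\begin{cases}0&\text{if }s_{j-1}\equiv2,\\ s_j+1&\text{if }s_j<L=s_{j+1},\\ s_j&\text{otherwise.}\end{cases}\tag{2}$$
The first case implies $s_j=L$, so it cannot occur together with the second. A digit waits at a multiple of 3 until the next digit is full. It then advances three times, and the last advance resets the next digit. Put $s^0=(0,\dots,0)$ and $s^{k+1}=F(s^k)$.

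**Lemma 7** *The map $F$ preserves admissibility. Its only fixed point is $(L,\dots,L)$, and the sequence $(s^k)$ reaches it. The first time $\tau$ with $s_1^\tau=L$ satisfies $\tau\ge K^J$.*

### 3.2 *Threshold representation*

Let $\omega(i)$ equal $0$, $1$ or $-(L+1)$ for $i\equiv0$, $1$ or $2$, respectively. Let $f_1,\dots,f_J$ be the unit vectors of $\mathbb R^J$, and put $f_{J+1}=0$ and $\lambda=1/(5L)$. Define
$$a_j(i)=\lambda^j(i-L)f_j+\lambda^{j+1}\omega(i)f_{j+1},\qquad\theta(s)=\sum_{j=1}^Ja_j(s_j).$$
Admissibility means that $\omega(s_j)(s_{j+1}-L)=0$ for all $j$. Hence, for admissible $s$,
$$a_1(s_1),\dots,a_J(s_J)\ \text{ have pairwise disjoint supports.}\tag{3}$$

For $h>0$, $1\le j\le J$ and $1\le i\le L$, put
$$b_{ji}^\pm=\frac{a_j(i)+a_j(i-1)}{2}\pm\frac{a_j(i)-a_j(i-1)}{2h}.\tag{4}$$
Tests in these directions determine the next state.

**Lemma 8** *Let $0<h\le1/(4L)$. There are real numbers $t_{ji}^\pm$ such that the following holds for all admissible $s$ and all $j,i$. The number $\langle b_{ji}^+,\theta(s)\rangle-t_{ji}^+$ is positive if $F(s)_j\ge i$ and negative otherwise. The number $\langle b_{ji}^-,\theta(s)\rangle-t_{ji}^-$ is nonzero and has the opposite sign.*

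## 4 The counter in a covariance matrix

We now construct the points for Theorem 4. Put $q=p-1$, $J=qd$ and $L=3K$.

### 4.1 *Arrangement of the digits*

Join two vertices in $\{1,\dots,q\}$ if their difference modulo $q$ is one of $\pm1,\dots,\pm d$. Since $2d\le q-1$, this is a simple, connected, $2d$-regular graph with $J$ edges. Let $v_0,v_1,\dots,v_J=v_0$ be an Euler circuit. Each vertex occurs $d$ times among $v_1,\dots,v_J$.

With $e_v$ denoting the unit vectors of $\mathbb R^q$, define for $b\in\mathbb R^J$
$$\mathbf A(b)=\sum_{j=1}^J\langle b,f_j\rangle\left(e_{v_{j-1}}e_{v_j}'+e_{v_j}e_{v_{j-1}}'\right).$$
This matrix has zero diagonal. Since the edges are distinct, $\operatorname{tr}\mathbf A(b)\mathbf A(\tilde b)=2\langle b,\tilde b\rangle$. Also, the $v$-th diagonal entry of $\mathbf A(b)^2$ is the sum of the squared coordinates of $b$ over the edges at $v$. By (3), every admissible $s$ therefore satisfies
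$$\left[\mathbf A(\theta(s))^2\right]_{vv}=\sum_{j=1}^J\left[\mathbf A(a_j(s_j))^2\right]_{vv},\qquad v=1,\dots,q.\tag{5}$$

### 4.2 *The added points*

Put
$$r=\left\lceil\frac{8cLd}{p}\right\rceil,\qquad N_1=4LJ+2pr,\qquad N=n(g)+N_1,\qquad h=\frac{4c}{N}.$$
Then $N_1\ge16cLd$, so $h\le1/(4L)$. Take $b_{ji}^\pm$ and $t_{ji}^\pm$ from Lemma 8, and fix $R$ larger than all the numbers $2|b_{ji}^\pm|^2-2t_{ji}^\pm$. The last parameter is $\epsilon>0$. All limits and $O$-terms in the construction refer to $\epsilon\to0$ with the other parameters fixed.

*Quadruples.* Let $b\in\operatorname{span}(f_j,f_{j+1})$ and $t\in\mathbb R$ satisfy $R>2|b|^2-2t$. Define $Q(j,b,t)$ as the set of four points $\sqrt c\,(\pm z,\pm\epsilon\zeta)\in\mathbb R^q\times\mathbb R$, with independent signs, where
$$z=\left(1+\tfrac12\epsilon^2|b|^2\right)e_{v_j}+\epsilon\,\mathbf A(b)e_{v_j},\qquad\zeta=\sqrt{R+2t-2|b|^2}.\tag{6}$$
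We add the $2LJ$ quadruples $Q_{ji}^\pm=Q(j,b_{ji}^\pm,t_{ji}^\pm)$.

*Normalization.* Put
$$\mathbf H(s)=\mathbf I_q+\epsilon\,\mathbf A(\theta(s))+\epsilon^2\Big(R\,\mathbf I_q+\sum_{j=1}^J\mathbf A(a_j(s_j))^2\Big),\qquad\mathbf S_0=\operatorname{diag}(\mathbf H(s^0),1).$$
Standardize $\mathbf Y$ so that $g$ has mean $0$ and covariance matrix $\mathbf I$, and then apply $\mathbf S_0^{1/2}$ to $\mathbf Y$. Now $m(g)=0$ and $\mathbf S(g)=\mathbf S_0$. By affine invariance it suffices to work in these coordinates.

*Balancing points.* Let
$$\mathbf C=N_1\mathbf S_0-\sum_{j,i}\ \sum_{x\in Q_{ji}^-}xx'.$$
This matrix tends to $\mathbf C_0=N_1\mathbf I_p-4cLd\operatorname{diag}(\mathbf I_q,0)$, so it is positive definite for small $\epsilon$. Choose an orthonormal basis $o_1,\dots,o_p$ of $\mathbb R^p$ whose vectors all have last coordinate $p^{-1/2}$. The rows of an orthogonal matrix with constant positive last column form such a basis. Add $r$ copies of each of the $2p$ points $\pm(2r)^{-1/2}\mathbf C^{1/2}o_l$. Their sum is $0$, and the sum of their outer products is $\mathbf C$.

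*Subsets.* For a state $s$, let $G(s)$ consist of $g$, the balancing points, the $Q_{ji}^+$ with $i\le s_j$, and the $Q_{ji}^-$ with $i>s_j$. Every $G(s)$ has $N$ points and mean $0$, and $\mathbf S(G(s^0))=\mathbf S_0$.

**Lemma 9** *Let $s$ be admissible. Then $\mathbf S(G(s))\to\mathbf I$, and each point $x$ of any quadruple $Q(j,b,t)$ satisfies*
$$D_{G(s)}(x)=c+2c\,\epsilon^2\big(t-\langle b,\theta(s)\rangle\big)+O(\epsilon^3).$$

The coefficient of $\epsilon^2$ contains no term that is quadratic in $\theta(s)$. For small $\epsilon$, the outlier rule is thus a linear threshold test, however different the scales of the digits may be.

## 5 Conclusion

For $p\ge4$ and $c>p$, any polynomial bound in $n$ that replaces the finiteness statement of Hennig and Christlieb must have degree at least $(p-1)(p-3)/2$, and degree $p(p+3)/2$ suffices. In the worst case, almost every parameter of the fitted Gaussian distribution contributes a factor of order $n$ to the number of steps. Stopping when the estimates barely change avoids these long runs, but the result may then be far from the FPC that the algorithm would reach. The term of order $p$ in the exponent remains undetermined, and we have not treated $p\le3$.

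## Appendix

**PROOF.** (Lemma 7) Let $s$ be admissible and suppose that $F(s)_j\not\equiv0$ for some $j<J$. Digit $j$ was not reset. It was not left unchanged either, because $s_j\not\equiv0$ implies $s_j<L=s_{j+1}$. So it advanced, with $s_j\not\equiv2$ and $s_{j+1}=L$. Then $F(s)_{j+1}=L$, and $F(s)$ is admissible.

The state $(L,\dots,L)$ is fixed. In any other state, the last digit below $L$ advances. A reset of digit $j$ is always accompanied by an advance of digit $j-1$, so the first digit that changes increases. Hence $s^k$ increases lexicographically until it equals $(L,\dots,L)$.

Let $\nu_j$ be the number of times $k<\tau$ with $s_j^k\equiv2$. The first digit passes through $0,\dots,L$, so $\nu_1\ge K$. Let $j<J$. At each time counted by $\nu_j$, digit $j+1$ equals $L$ and is reset to $0$. Before the first of these resets, and between any two of them, it must pass through $0,\dots,L$. Exactly $K$ of these values are congruent to 2. Thus $\nu_{j+1}\ge K\nu_j$, and $\tau\ge\nu_J\ge K^J$. ∎

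**PROOF.** (Lemma 8) The $j$-th coordinate of $\theta(s)$ is $\lambda^jy_j$, where $y_j=s_j-L+\omega(s_{j-1})$. For admissible $s$ we have $-L-1\le y_j\le1$.

Fix $j$, $i$ and a sign. By (4),
$$\pm2h\,b_{ji}^\pm=\lambda^j\beta_1f_j+\lambda^{j+1}\beta_2f_{j+1},$$
where
$$\beta_1=1\pm h(2i-1-2L),\qquad\beta_2=\omega(i)-\omega(i-1)\pm h\big(\omega(i)+\omega(i-1)\big).$$
Here $\beta_1\ge\frac12$ and $|\beta_2|\le L+3$. If $i\equiv1$, then $\beta_2=1\pm h>0$.

Put $u=y_j+L$ and $\kappa=\lambda^2\beta_2/\beta_1$. Define $\xi=u+\kappa y_{j+1}$ for $j<J$ and $\xi=u$ for $j=J$. Then
$$\pm2h\,\langle b_{ji}^\pm,\theta(s)\rangle=\lambda^{2j}\beta_1(\xi-L).$$
Moreover $|\xi-u|<\frac14$, because $L\ge3$ gives
$$|\kappa|(L+1)\le2\lambda^2(L+3)(L+1)<\tfrac14.$$
It suffices to find $\xi_0$, independent of $s$, such that $\xi>\xi_0$ if $F(s)_j\ge i$ and $\xi<\xi_0$ otherwise. Take
$$\xi_0=\begin{cases}i-1-\kappa/2&\text{if }i\equiv1\text{ and }j<J,\\ i-3/2&\text{otherwise.}\end{cases}$$
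In both cases $i-\frac32\le\xi_0<i-1$.

The integer $u$ is related to $F(s)_j$ as follows.

- If $s_{j-1}\equiv0$, then $u=s_j$ and $F(s)_j\in\{u,u+1\}$.
- If $s_{j-1}\equiv1$, then $u=L+1$ and $F(s)_j=L$.
- If $s_{j-1}\equiv2$, then $u=-1$ and $F(s)_j=0$.

Case 1: $u\ge i$. Then $F(s)_j\ge i$ and $\xi>i-\frac14>\xi_0$.

Case 2: $u\le i-2$. Then $F(s)_j<i$ and $\xi<i-\frac74<\xi_0$.

Case 3: $u=i-1$. Then $s_{j-1}\equiv0$ and $s_j=i-1<L$, so $F(s)_j\ge i$ holds exactly if $s_{j+1}=L$. If $i\not\equiv1$ or $j=J$, this is automatic, and $\xi>i-\frac54>\xi_0$. Otherwise $\kappa>0$ and $y_{j+1}=s_{j+1}-L$. Therefore $\xi-\xi_0=\kappa(s_{j+1}-L+\frac12)$, which is positive for $s_{j+1}=L$ and negative for $s_{j+1}<L$. ∎

**PROOF.** (Lemma 9) We first show that
$$\mathbf S(G(s))=\operatorname{diag}\big(\mathbf H(s)+O(\epsilon^3),\ 1+O(\epsilon^2)\big),\tag{7}$$
and then invert this matrix.

*Proof of (7).* Consider $Q(j,b,t)$ and write $e=e_{v_j}$, $\mathbf B=\mathbf A(b)$ and $w=\mathbf Be$. Every edge in the support of $b$ contains $v_j$. Hence
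$$\mathbf B=ew'+we',\qquad w'e=0,\qquad|w|=|b|,\qquad\mathbf B^2=|b|^2ee'+ww'.$$
By (6),
$$zz'=ee'+\epsilon\mathbf B+\epsilon^2\mathbf B^2+O(\epsilon^3).\tag{8}$$
The quadruple contributes $h\operatorname{diag}(zz',\epsilon^2\zeta^2)$ to the covariance matrix of any subset of size $N$ and mean $0$ that contains it.

Write $\mathbf U=\mathbf A(a_j(i))$, $\mathbf V=\mathbf A(a_j(i-1))$ and $\mathbf B_\pm=\mathbf A(b_{ji}^\pm)$. By (4),
$$h(\mathbf B_+-\mathbf B_-)=\mathbf U-\mathbf V$$
and
$$h(\mathbf B_+^2-\mathbf B_-^2)=\tfrac12\big[(\mathbf U+\mathbf V)(\mathbf U-\mathbf V)+(\mathbf U-\mathbf V)(\mathbf U+\mathbf V)\big]=\mathbf U^2-\mathbf V^2.$$
So replacing $Q_{ji}^-$ by $Q_{ji}^+$ changes the upper block of the covariance matrix by
$$\epsilon(\mathbf U-\mathbf V)+\epsilon^2(\mathbf U^2-\mathbf V^2)+O(\epsilon^3),$$
and it changes the last diagonal entry by $O(\epsilon^2)$. The subset $G(s)$ arises from $G(s^0)$ by making these replacements for all $j$ and all $i\le s_j$. The sums over $i$ telescope, which proves (7).

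*Inversion.* Write $\mathbf H(s)=\mathbf I+\epsilon\mathbf\Theta+\epsilon^2\mathbf W$, where $\mathbf\Theta=\mathbf A(\theta(s))$. The inverse of the upper block in (7) is
$$\mathbf I-\epsilon\mathbf\Theta+\epsilon^2(\mathbf\Theta^2-\mathbf W)+O(\epsilon^3).$$
Multiply by (8), take the trace, and add the contribution of the last coordinate. This gives
$$\frac{D_{G(s)}(x)}{c}=1+\epsilon\big(\operatorname{tr}\mathbf B-e'\mathbf\Theta e\big)+\epsilon^2\big(\operatorname{tr}\mathbf B^2-\operatorname{tr}\mathbf B\mathbf\Theta+e'(\mathbf\Theta^2-\mathbf W)e+\zeta^2\big)+O(\epsilon^3).$$
The first-order term vanishes, since $\mathbf B$ and $\mathbf\Theta$ have zero diagonals. By (5), $e'(\mathbf\Theta^2-\mathbf W)e=-R$. The coefficient of $\epsilon^2$ is therefore
$$2|b|^2-2\langle b,\theta(s)\rangle-R+\zeta^2=2t-2\langle b,\theta(s)\rangle.\qquad∎$$

**PROOF.** (Theorem 4) The number of added points is
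$$8LJ+2pr\le8cLd+16cLd+2p\le25cLd=75cdK.$$

We claim that, for small $\epsilon$, one step of (1) maps $G(s)$ to $G(F(s))$ for every admissible $s$, and that no data point has distance exactly $c$. There are finitely many states and points, so each combination can be treated separately. Recall that $G(s)$ has mean $0$ and that $\mathbf S(G(s))\to\mathbf I$.

For a point $y$ of $\mathbf Y$, the distance $D_{G(s)}(y)$ tends to $D_g(y)$, which does not depend on $\epsilon$ and differs from $c$. Since $g$ is an FPC of $\mathbf Y$, exactly the points of $g$ are selected from $\mathbf Y$.

All the numbers $o_l'\mathbf C_0o_l$ are equal. The distance of a balancing point thus tends to
$$\frac{\operatorname{tr}\mathbf C_0}{2pr}=\frac{pN_1-4cLJ}{2pr}=p-\frac{4LJ(c-p)}{2pr}<c,$$
so all balancing points are selected.

By Lemmas 8 and 9, $Q_{ji}^+$ is selected exactly if $i\le F(s)_j$, and $Q_{ji}^-$ is selected exactly if $i>F(s)_j$. All these comparisons are strict, and the claim follows.

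The subsets $g$ and $G(s^0)$ have the same mean and covariance matrix. The run from $g^0=g$ therefore satisfies $g^k=G(s^k)$ for $k\ge1$. We have $g^1\ne g^0$, and $G$ is injective. By Lemma 7 the run has length at least $K^J$. The remaining assertions hold for small $\epsilon$, because all $G(s)$ have size $N$ and mean $0$, and $\mathbf S_0^{-1}\mathbf S(G(s))\to\mathbf I$. ∎

**PROOF.** (Theorem 2) Let $\mathbf Y$ consist of the $2p$ points at distance $\sqrt p$ from the origin on the coordinate axes. It has mean $0$ and covariance matrix $\mathbf I$. All its distances equal $p<c$, so the whole of $\mathbf Y$ is an FPC. Apply Theorem 4 with $K=\lfloor n/(80cd)\rfloor$. The resulting dataset has at most $75cdK+2p\le n$ points. Fill it up to size $n$ with points so remote that they are outliers for each of the finitely many iterates. This proves the lower bound.

In a run of length $t$, the subsets $g^1,\dots,g^t$ are distinct, since a repetition would make the sequence periodic before its first FPC. Each has the form $\{i:\pi(x_i)\le0\}$ for a polynomial $\pi$ of degree at most 2. After subtracting a small positive constant from $\pi$, no $\pi(x_i)$ vanishes. These polynomials form a vector space of dimension $P+1$. For any $n$ vectors in $\mathbb R^{P+1}$, linear functionals realize at most $2\sum_{i=0}^P\binom{n-1}{i}$ sign patterns without zeros (Cover, 1965). This proves the upper bound. ∎

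**PROOF.** (Corollary 3) Put $d_*=\lfloor p/2\rfloor-1$. Then $(p-1)d_*$ is at least $(p-1)(p-3)/2$ and at least $p^2/7$, and $80cd_*\le40\gamma p^2$. For $n\ge80cd_*$, Theorem 2 gives
$$\left\lfloor\frac{n}{40\gamma p^2}\right\rfloor^{(p-1)d_*}\le T\le2\left(\frac{\mathrm en}{P}\right)^{P}.$$
This implies (a) and (b).

For the upper bound in (c), use $T\le2^n$ if $n\le p^2$, and $T\le2(\mathrm en/p^2)^{p^2}$ otherwise. The latter holds because $P\le p^2$.

For the lower bound, take $d=\min\{d_*,\lfloor n/(160c)\rfloor\}$, so that $K=\lfloor n/(80cd)\rfloor\ge2$. If $d<d_*$, then $d\ge n/(320\gamma p)$ and
$$\log T\ge\frac{\log2}{500\gamma}\,n\ge\frac{\log2}{500\gamma}\,p^2\log\Big(1+\frac n{p^2}\Big).$$
If $d=d_*$, then $\log T\ge(p^2/7)\log K$ and $n/p^2\le40\gamma(K+1)$. Since $K\ge2$, the ratio of $\log(1+n/p^2)$ to $\log K$ is bounded in terms of $\gamma$. ∎

**PROOF.** (Theorem 5) We may assume that $\eta<1-p/c$. Use the construction of Section 4 with $d=\lfloor p/2\rfloor-1$ and with the $2p$-point dataset $\mathbf Y$ from the proof of Theorem 2. Since $c>p$, all large $K$ satisfy
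$$N+4c<(N+4)\,c/p.\tag{9}$$

Add the quadruple $Q^*=Q(1,f_1,-\lambda/2)$, with $R$ chosen large enough for it as well. We have $\langle f_1,\theta(s)\rangle=\lambda(s_1-L)$. By Lemma 9, for small $\epsilon$ and admissible $s$, the subset $G(s)$ selects $Q^*$ exactly if $s_1=L$. Let $n_0$ be the number of points so far.

Let $e$ be the $v_1$-th unit vector of $\mathbb R^p$. The covariance matrix of $G(s)\cup Q^*$ tends to $\mathbf S_*=(N\mathbf I+4c\,ee')/(N+4)$. Choose an orthonormal basis $u_1,\dots,u_p$ with $u_l'e=p^{-1/2}$ for all $l$. Then
$$u_l'\mathbf S_*^{-1}u_l=\frac{N+4}{N}\left(1-\frac{4c}{p(N+4c)}\right)=:\rho,$$
and $\rho<1$ is equivalent to (9). Fix $c_*$ with $c<c_*<c/\rho$. Add $\lceil n_0/\eta\rceil$ copies of each of the points $\pm\sqrt{c_*}\,u_l$, and call these the outer points. The total number $n$ of points does not depend on $\epsilon$, satisfies $n_0\le\eta n$, and is of order $K$. For small $\epsilon$, every data point has $|x|^2\le c_*$.

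Let $\tau\ge K^J$ be as in Lemma 7, and take $\epsilon$ small. The outer points are outliers for $G(s)$ for every admissible $s$, because $c_*>c$. Hence the run from $g^0=g$ has $g^k=G(s^k)$ for $1\le k\le\tau$. This proves (a) and the bound on $\tau$.

Next, $g^{\tau+1}=G(s^{\tau+1})\cup Q^*$. Since $\rho c_*<c$, the subset $g^{\tau+2}$ contains all outer points. It has mean $0$, because $g^{\tau+1}$ has mean $0$ and the dataset is symmetric about the origin.

If a subset has mean $0$ and contains all outer points, then all eigenvalues of its covariance matrix are at least $(1-\eta)c_*/p$. Every data point then has distance at most $p/(1-\eta)<c$ from it. Apply this first to $g^{\tau+2}$ and then to the whole dataset to obtain (b). ∎

**PROOF.** (Proposition 6) Write $n_k=n(g^k)$ and $\mathbf S_k=\mathbf S(g^k)$. Let $\bar D_k$ be the average of $D_{g^k}$ over $g^{k+1}$. The formula for the divergence of two Gaussian distributions gives
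$$2\,\mathrm{KL}(\Phi_{k+1}\,\|\,\Phi_k)=\bar D_k-p+\log\frac{\det\mathbf S_k}{\det\mathbf S_{k+1}}.$$
The subset $g^{k+1}$ minimizes the sum of $D_{g^k}(x_i)-c$ over all subsets, and the average of $D_{g^k}$ over $g^k$ is $p$. Hence $n_{k+1}(\bar D_k-c)\le n_k(p-c)$, and
$$\bar D_k-p\le(c-p)\Big(1-\frac{n_k}{n_{k+1}}\Big)\le(c-p)\log\frac{n_{k+1}}{n_k}.$$
Summation over $k<t$ completes the proof. ∎

## References

D. Arthur and S. Vassilvitskii, How slow is the k-means method? In: *Proceedings of the 22nd Annual Symposium on Computational Geometry* (ACM, New York, 2006) 144–153.

D. Arthur and S. Vassilvitskii, Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. *SIAM Journal on Computing* **39** (2009) 766–782.

T. M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* **14** (1965) 326–334.

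E. Goles and J. Olivos, The convergence of symmetric threshold automata. *Information and Control* **51** (1981) 98–104.

C. Hennig, Fuzzy and crisp Mahalanobis fixed point clusters, in: D. Baier, R. Decker, L. Schmidt-Thieme (Eds.): *Data Analysis and Decision Support* (Springer, Berlin, 2005) 47–56.

C. Hennig, *fixmahal: Mahalanobis Fixed Point Clusters*, documentation of the R package `fpc`.

C. Hennig and N. Christlieb, *Validating visual clusters in large datasets: fixed point clusters of spectral features*, Research Report 101 (Seminar für Statistik, ETH Zürich, 2002).

M. Inaba, N. Katoh and H. Imai, Applications of weighted Voronoi diagrams and randomization to variance-based k-clustering, in: *Proceedings of the 10th Annual Symposium on Computational Geometry* (ACM, New York, 1994) 332–339.

P. J. Rousseeuw and K. Van Driessen, A fast algorithm for the minimum covariance determinant estimator. *Technometrics* **41** (1999) 212–223.

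A. Vattani, k-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry* **45** (2011) 596–616.
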